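# Why Is the Stabilization Threshold $(\alpha+1)/2$? A Single-Sum Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Huo proved that averaged stochastic gradient descent, with step size of order $t^{-\alpha}$ and preconditioner $P_t$, keeps its Polyak–Ruppert central limit theorem (CLT) if $M_t=(P_tH)^{-1}$ is bounded and has increments $O(t^{-\beta})$ with $\beta>(\alpha+1)/2$. Their main theorem says that a dynamic remainder $R_n$ then satisfies $\sqrt n\,R_n\to0$ in $L^2$.

We give a simpler proof. Centering the iterates at the last iterate turns $R_n$ into a single sum without boundary terms. One termwise estimate proves the theorem and both of its finite-sample companions, and shows that the boundedness hypothesis is unnecessary. Choosing signs in the same sum proves tightness. The CLT then follows without invoking a martingale limit theorem. As an application, we construct an actual preconditioned recursion whose CLT fails at $\beta=(\alpha+1)/2$.

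*MSC2020 subject classifications.* Primary 62L20; secondary 60F05, 62F12.

*Keywords and phrases.* Polyak–Ruppert averaging, preconditioning, stabilization threshold, summation by parts.

## 1. Introduction

Confidence intervals computed from a stochastic gradient run rest on a Gaussian limit for the averaged iterate. If the gradients are rescaled by a matrix learned from the same data, one needs to know that this limit survives.

Let $F(x)=\mathbb E f(x,\zeta)$ have minimizer $x^*\in\mathbb R^d$, and put $H=\nabla^2F(x^*)$ and $S=\operatorname{Cov}(\nabla f(x^*,\zeta))$. Preconditioned stochastic gradient descent (SGD) is the recursion
$$
x_{t+1}=x_t-\eta_tP_tg_t,\qquad g_t=\nabla f(x_t,\zeta_t),\qquad \eta_t=\eta_0t^{-\alpha},
\tag{1}
$$
where $\eta_0>0$ and $1/2<\alpha<1$. For $P_t=I$, the average $\bar x_n=n^{-1}\sum_{t\le n}x_t$ is asymptotically normal with covariance $H^{-1}SH^{-1}/n$ [13, 14].

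An and Huo [1] collect the effect of a varying $P_t$ in a remainder $R_n$. Their main result [1, Theorem 3.4] is that $\sqrt n\,R_n\to0$ in $L^2$ when $M_t=(P_tH)^{-1}$ is bounded and has increments $O(t^{-\beta})$ with $\beta>(\alpha+1)/2$. The proof estimates four contributions separately. Their two finite-sample bounds and their tightness example each require a further split into three parts. We therefore ask:

> *Can the threshold and its tightness both be read from one sum?*

**Contribution I: the threshold from a single sum.** Put $A_t=\eta_t^{-1}M_t$ and $A_0=0$. Then
$$
nR_n=\sum_{t=1}^n\underbrace{(A_t-A_{t-1})}_{O(t^{\alpha-\beta})}\;\underbrace{(x_t-x_{n+1})}_{O(t^{-\alpha/2})\text{ in }L^2},
$$
where we may assume $\beta\le1$. The $t$-th term is $O(t^{\alpha/2-\beta})$, so the sum is $o(\sqrt n)$ when $\alpha/2-\beta<-1/2$. This inequality is the threshold. Theorem 3.2 records the argument with constants. It is still a summation by parts, as in [1]. The saving comes from centering at $x_{n+1}$, which leaves only one kind of term to estimate.

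**Contribution II: tightness from the same sum.** If $|x_t-x^*|$ decreases, then $x_t-x_{n+1}$ has the sign of $x_t-x^*$. In dimension one, every term of the sum can therefore be made nonnegative, and no boundary terms remain to be controlled. This works for every bounded scalar sequence $M_t$ with increments of exact order $t^{-\beta}$ (Proposition 3.3).

**Contribution III: failure of the CLT at the threshold.** The tightness example in [1] does not come from running (1). That paper asks whether the dependence between $P_t$ and the iterates permits a lower threshold. Theorem 5.2 shows that in general it does not. This result is an application of the main estimate and plays no part in its proof.

**Roadmap of the core results.** The proof of the main theorem consists of Lemma 3.1 and Theorem 3.2, proved in Sections A.1 and A.2. Section A.3 proves tightness and Section A.5 proves the CLT. No result of [1] is used.

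### 1.1. Related Work

*Averaged stochastic approximation (SA).* Summation by parts centered at $x^*$, with two boundary terms, is a standard way to analyze averaged SGD [5, 11, 12]. The proof in [1] extends it to matrix step sizes, and is the only earlier proof of the threshold theorem that we know. The sequel [2] treats momentum and notes that $R_n$ is $H^{-1}$ times the average gradient.

*Conditioned SGD and stochastic Newton methods.* Limit theorems for convergent preconditioners appear in [3, 6, 8]. As in [1], we do not assume that $P_t$ converges.

*Online learning.* The single-sum identity is old. Its scalar form appears in the usual proof of Kronecker's lemma. Its matrix form, multiplied by $H$, is the first-order condition for the FTRL-Proximal algorithm of McMahan and Streeter [10], whose equivalence with gradient descent is developed by McMahan [9]. Our contribution is to use it for both directions of the threshold.

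**Table 1.** *Steps in the two proofs.*

| Result in [1] | Proof in [1] | Proof here |
|---|---|---|
| Threshold (Theorem 3.4) | Two boundary terms and two sums | One sum |
| Remainder bounds (Propositions 5.1, 5.2) | Two further three-part estimates | Cases of the same inequality |
| Tightness (Proposition 3.5) | A main term and two error terms | One sum of nonnegative terms |
| CLT (Theorem 5.4) | Uniform integrability, Lindeberg condition, martingale CLT | One recursion for a characteristic function |

Section 2 gives the assumptions and Section 3 the threshold. Section 4 treats running-average preconditioners, Section 5 the limit law, and Section 6 the remaining questions. The supplement contains all proofs.

## 2. Setup and Assumptions

The data $\zeta_t$ are i.i.d. and independent of $x_1$, and $\mathcal F_t=\sigma(x_1,\zeta_1,\dots,\zeta_t)$. Write
$$
\Delta_t=x_t-x^*,\qquad \xi_t=g_t-\nabla F(x_t),\qquad u_t=\nabla F(x_t)-H\Delta_t .
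$$
As in [1], $\nabla F(x)=\mathbb E\nabla f(x,\zeta)$. We set $\Sigma(x)=\operatorname{Cov}(\nabla f(x,\zeta))$, so that $\Sigma(x^*)=S$.

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|X\|_p$ is the $L^p$ norm of $\|X\|$. Throughout,
$$
(p,q)=(\infty,2)\qquad\text{or}\qquad(p,q)=(2,1).
$$
In either case $\|Av\|_q\le\|A\|_p\|v\|_2$ for a random matrix $A$ and a random vector $v$.

### 2.1. Assumptions

These are the five assumptions of [1].

**Assumption 1 (Martingale Difference).** $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$.

**Assumption 2 (Covariance Bound).** $\mathbb E[\xi_t\xi_t^\top\mid\mathcal F_{t-1}]\preceq\bar S$ for a fixed deterministic matrix $\bar S$.

**Assumption 3 (Strong Convexity).** The risk $F$ is strongly convex with modulus $\mu>0$.

**Assumption 4 (Local Expansion).** Almost surely, all iterates lie in a neighborhood of $x^*$ on which $F$ is $C^2$ and $\|\nabla F(x)-H(x-x^*)\|\le L_R\|x-x^*\|^2$.

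**Assumption 5 (Iterate Bound).** $\mathbb E\|\Delta_t\|^2\le C_\Delta t^{-\alpha}$ for every $t\ge1$.

In particular, $H\succeq\mu I$ and $\|u_t\|\le L_R\|\Delta_t\|^2$.

### 2.2. Preconditioned Update Recursion

In (1), $P_t$ is symmetric positive definite and $\mathcal F_{t-1}$-measurable. With $M_t=(P_tH)^{-1}$, define
$$
A_0=0,\qquad A_t=\eta_t^{-1}M_t,\qquad R_n=\frac1n\sum_{t=1}^nA_t(\Delta_t-\Delta_{t+1}).
\tag{2}
$$
Collecting the coefficient of each $\Delta_t$ gives
$$
nR_n=A_1\Delta_1-A_n\Delta_{n+1}+\sum_{t=2}^n(A_t-A_{t-1})\Delta_t,
$$
so $R_n$ is exactly the dynamic remainder of [1].

The recursion (1) says that $A_t(\Delta_t-\Delta_{t+1})=H^{-1}g_t=\Delta_t+H^{-1}(\xi_t+u_t)$. Averaging over $t$ gives the decomposition of An and Huo:
$$
\bar x_n-x^*=-\frac1nH^{-1}\sum_{t=1}^n\xi_t-\frac1nH^{-1}\sum_{t=1}^nu_t+R_n .
\tag{3}
$$

## 3. Single-Sum Representation of the Remainder

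In this section $M_t$ and $\Delta_t$ are arbitrary random matrices and vectors, and $R_n$ is defined by (2). They need not satisfy (1), and $M_t$ need not be invertible or predictable.

**Lemma 3.1 (Centering at the Last Iterate).** *For every $n$,*
$$
nR_n=\sum_{t=1}^n(A_t-A_{t-1})(\Delta_t-\Delta_{n+1}).
\tag{4}
$$
*Under Assumption 5, it follows that*
$$
n\|R_n\|_q\le2\sqrt{C_\Delta}\,\sum_{t=1}^nt^{-\alpha/2}\,\|A_t-A_{t-1}\|_p .
\tag{5}
$$

*Proof.* See Section A.1.

### 3.1. Stabilization Threshold

**Theorem 3.2 (Stabilization Threshold).** *Suppose that Assumption 5 holds and that*
$$
\|M_t\|_p\le C_P\quad(t\ge1),\qquad \|M_t-M_{t-1}\|_p\le C_Mt^{-\beta}\quad(t\ge2).
\tag{6}
$$
*If $0<\beta\le1$, then for every $n$,*
$$
\|\sqrt n\,R_n\|_q\le\frac{4\sqrt{C_\Delta}\,(C_P+C_M)}{\alpha\eta_0}\;n^{(\alpha+1)/2-\beta}.
\tag{7}
$$
*For every $\beta>(\alpha+1)/2$, therefore, $\sqrt n\,R_n\to0$ in $L^q$.*

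*Proof.* See Section A.2.

For $p=\infty$, the bounds in (6) are almost-sure bounds, and the conclusion is [1, Theorem 3.4].

The hypotheses of Propositions 5.1 and 5.2 in [1] give $\|A_t-A_{t-1}\|_p\le Ct^{\alpha-1}$ for all $t\ge1$, with $p=2$ and $p=\infty$ respectively. Substitution in (5) yields their conclusion, $\|\sqrt n\,R_n\|_q=O(n^{(\alpha-1)/2})$.

**Remark 3.1 (Boundedness is unnecessary).** The proof needs only $\|M_t\|_p\le C_Pt^{1-\beta}$ in place of the first bound in (6). For $\beta<1$, such a bound follows by summing the increments, provided $\|M_1\|_p<\infty$. Any rate above the threshold can be decreased to lie in $((\alpha+1)/2,1)$. So the convergence statement remains true when boundedness is assumed only at $t=1$.

**Proposition 3.3 (Saturation).** *Let $d=1$, $H=1$ and $0<\beta\le(\alpha+1)/2$. Let $M_t$ be any bounded deterministic sequence with $|M_t-M_{t-1}|=\Theta(t^{-\beta})$. There is a deterministic choice of signs $\Delta_t=\pm t^{-\alpha/2}$ for which*
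$$
\sqrt n\,R_n=\Theta\bigl(n^{(\alpha+1)/2-\beta}\bigr).
$$

*Proof.* See Section A.3.

The choice $M_t=2+(-1)^tt^{-\beta}\in[1,3]$ gives [1, Proposition 3.5].

## 4. SA Preconditioner Constructions

The three preconditioners in [1] have the form
$$
Q_t=(1-\rho_t)Q_{t-1}+\rho_tW_t,\qquad P_t=Q_{t-1}^{-a},
\tag{8}
$$
with $\rho_t=c/t$. They differ in the input $W_t$ and the power $a$.

- SA-AdaGrad uses $W_t=g_tg_t^\top+\epsilon I$ and $a=1/2$.
- SA-RMSProp uses the diagonal part of that matrix and $a=1/2$.
- SA-ONS uses a Hessian estimate and $a=1$.

For $\beta=1$, the next statement is the stabilization part of [1, Theorem 4.3]. We include it, with essentially the same argument, to keep the application self-contained.

**Proposition 4.1 (Stabilization of Running Averages).** *In (8), let $a\in\{1/2,1\}$ and $\rho_t=ct^{-\beta}$ with $c,\beta\in(0,1]$. Suppose that $Q_0$ is deterministic, that $Q_0,W_t\succeq\epsilon I$ for some $\epsilon>0$, and that $\sup_t\|W_t\|_p<\infty$. Then (6) holds.*

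*Proof.* See Section A.4.

For the two gradient-driven rules, a uniform fourth moment of $g_t$ gives $p=2$, and bounded gradients give $p=\infty$.

## 5. Finite-Sample and Asymptotic Analysis

### 5.1. Asymptotic Normality above the Threshold

**Theorem 5.1 (Polyak–Ruppert CLT).** *Let (1) satisfy Assumptions 1–5.*

*(i) If (6) holds with $0<\beta\le1$, then*
$$
\mathbb E\Bigl\|\sqrt n(\bar x_n-x^*)+\frac1{\sqrt n}H^{-1}\sum_{t=1}^n\xi_t\Bigr\|=O\bigl(n^{(\alpha+1)/2-\beta}+n^{1/2-\alpha}\bigr).
$$

*(ii) Suppose that $\Sigma$ is continuous at $x^*$ and that $\sup_t\mathbb E\|\xi_t\|^{2+\delta}<\infty$ for some $\delta>0$. If $\sqrt n\,R_n\to0$ in probability, and in particular if (6) holds with $\beta>(\alpha+1)/2$, then*
$$
\sqrt n(\bar x_n-x^*)\xrightarrow{d}\mathcal N(0,H^{-1}SH^{-1}).
$$

*Proof.* See Section A.5.

Part (ii) contains [1, Theorem 5.4]. Part (i) bounds the $1$-Wasserstein distance between the normalized error and its martingale term. At $\beta=1$ and $\alpha=2/3$, this is the $O(n^{-1/6})$ contribution in [1, Corollary 5.6].

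### 5.2. Failure at the Threshold

Proposition 3.3 suggests letting $M_t$ move in the direction of the current error. A predictable running average can do this.

**Theorem 5.2 (A Coupled Counterexample).** *Fix $\alpha\in(1/2,1)$, and let $\beta=(\alpha+1)/2$ and $\eta_0=1$. Take $d=1$ and $f(x,\zeta)=(x-\zeta)^2/2$ with $\zeta$ uniform on $\{-1,1\}$, so that $x^*=0$ and $H=S=1$. Run (1) from $x_1=1$ with $P_t=1/M_t$, where*
$$
M_0=2,\qquad M_t=(1-t^{-\beta})M_{t-1}+t^{-\beta}(2+\operatorname{sgn}x_t).
$$
*Then $1\le M_t\le3$ and $|M_t-M_{t-1}|\le2t^{-\beta}$. Assumptions 1–5 and the noise conditions of Theorem 5.1(ii) hold. Nevertheless,*
$$
\liminf_{n\to\infty}\mathbb E[\sqrt n\,\bar x_n]>0,
$$
*and no subsequence of $\sqrt n\,\bar x_n$ converges in distribution to a centered law.*

*Proof.* See Section A.6.

The same recursion satisfies (6) with every smaller exponent. Hence no exponent $\beta\le(\alpha+1)/2$ in (6) guarantees the CLT.

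## 6. Discussion

The remainder is controlled by the weighted variation $\sum_{t\le n}t^{-\alpha/2}\|A_t-A_{t-1}\|_p$. The threshold is the exponent at which the bound on this variation reaches $\sqrt n$. Proposition 3.3 shows that the resulting estimate is sharp for prescribed sequences, and Theorem 5.2 shows that the threshold is sharp for the algorithm.

**Limitations and open problems.**

1. **The iterate bound.** Assumption 5 is a hypothesis here, as it is in the threshold theorem and CLT of [1]. We do not revisit that paper's sufficient conditions for it, or its comparison of limiting operator factors.
2. **Particular algorithms.** The preconditioner in Theorem 5.2 is designed to correlate with the error. The example does not decide whether a specific rule, such as RMSProp with constant gain, obeys the CLT.

# Supplement

## A. Deferred Proofs

### A.1. Proof of Lemma 3.1

Write $A_s=\sum_{t\le s}(A_t-A_{t-1})$ in (2) and exchange the sums:
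$$
nR_n=\sum_{t=1}^n(A_t-A_{t-1})\sum_{s=t}^n(\Delta_s-\Delta_{s+1})=\sum_{t=1}^n(A_t-A_{t-1})(\Delta_t-\Delta_{n+1}).
$$
For $t\le n$, Assumption 5 gives $\|\Delta_t-\Delta_{n+1}\|_2\le2\sqrt{C_\Delta}\,t^{-\alpha/2}$. The triangle inequality in $L^q$ now gives (5). ∎

### A.2. Proof of Theorem 3.2

A rate $\beta>1$ implies the rate $1$, so assume $\beta\le1$. Since $(1-1/t)^\alpha\ge1-1/t$, we have $t^\alpha-(t-1)^\alpha\le t^{\alpha-1}$. Hence
$$
\eta_0(A_t-A_{t-1})=\bigl(t^\alpha-(t-1)^\alpha\bigr)M_t+(t-1)^\alpha(M_t-M_{t-1})
\tag{9}
$$
has $L^p$ norm at most $(C_P+C_M)t^{\alpha-\beta}$. This includes $t=1$, where the last term is absent. Substitute in (5) and use
$$
\sum_{t=1}^nt^{\alpha/2-\beta}\le n^{1-\beta}\sum_{t=1}^nt^{\alpha/2-1}\le\frac2\alpha\,n^{1+\alpha/2-\beta}.
$$
Dividing by $\sqrt n$ gives (7). ∎

### A.3. Proof of Proposition 3.3

The upper bound is (7). For the lower bound, give $\Delta_t$ the sign of $A_t-A_{t-1}$, with either sign if this is zero. The $t$-th term of (4) is then at least
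$$
|A_t-A_{t-1}|\bigl(t^{-\alpha/2}-(n+1)^{-\alpha/2}\bigr)\ge0 .
$$
Since $\beta<1$, equation (9) gives $|A_t-A_{t-1}|=\Theta(t^{\alpha-\beta})$. For large $n$, each term with $n/4\le t\le n/2$ is therefore at least a fixed positive multiple of $n^{\alpha/2-\beta}$. Summing these terms proves the lower bound. ∎

### A.4. Proof of Proposition 4.1

Let $K=\max\{\|Q_0\|,\sup_t\|W_t\|_p\}$. Convexity gives $Q_t\succeq\epsilon I$ and $\|Q_t\|_p\le K$. Thus
$$
\|Q_t-Q_{t-1}\|_p=\rho_t\|W_t-Q_{t-1}\|_p\le2K\rho_t .
$$
As $M_t=H^{-1}Q_{t-1}^a$, this settles the case $a=1$.

For $a=1/2$, we have $\|Q_t^{1/2}\|\le\|Q_t\|/\sqrt\epsilon$. It remains to check that the square root is Lipschitz on $\{Q\succeq\epsilon I\}$. This is known [15], and the following argument is folklore. Let $X,Y\succeq\sqrt\epsilon\,I$, and let $v$ be a unit eigenvector of $X-Y$ with eigenvalue $\lambda$. Then
$$
v^\top(X^2-Y^2)v=v^\top\bigl(X(X-Y)+(X-Y)Y\bigr)v=\lambda\,v^\top(X+Y)v .
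$$
Hence $\|X-Y\|\le\|X^2-Y^2\|/(2\sqrt\epsilon)$. ∎

### A.5. Proof of Theorem 5.1

*Part (i).* By Assumptions 3–5,
$$
\mathbb E\Bigl\|\frac1{\sqrt n}H^{-1}\sum_{t=1}^nu_t\Bigr\|\le\frac{L_RC_\Delta}{\mu\sqrt n}\sum_{t=1}^nt^{-\alpha}=O(n^{1/2-\alpha}).
\tag{10}
$$
Combine this with (3) and (7).

*Part (ii).* By (3), (10) and Slutsky's theorem, it suffices to show that $n^{-1/2}\sum_{t\le n}\xi_t\xrightarrow{d}\mathcal N(0,S)$. We use the classical conditioning argument, which goes back to Lévy; see [7] for its history.

Assume without loss of generality that $\delta\le1$. Fix $\theta\in\mathbb R^d$, and put
$$
Y_t=\theta^\top\xi_t,\qquad \sigma^2=\theta^\top S\theta,\qquad \sigma_t^2=\mathbb E[Y_t^2\mid\mathcal F_{t-1}]=\theta^\top\Sigma(x_t)\theta .
$$
The $\sigma_t^2$ are bounded by Assumption 2. They tend to $\sigma^2$ in probability by Assumption 5 and the continuity of $\Sigma$. Hence $e_t:=\mathbb E|\sigma_t^2-\sigma^2|\to0$.

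For fixed $n\ge\sigma^2$, let $\phi_t=\mathbb E\exp\bigl(in^{-1/2}\sum_{s\le t}Y_s\bigr)$. Condition on $\mathcal F_{t-1}$, and use Assumption 1 and the Taylor bound $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)\le|y|^{2+\delta}$. This gives
$$
\Bigl|\phi_t-\Bigl(1-\frac{\sigma^2}{2n}\Bigr)\phi_{t-1}\Bigr|\le\frac{e_t}{2n}+\frac C{n^{1+\delta/2}},\qquad C=\sup_t\mathbb E|Y_t|^{2+\delta}.
$$
Since $\phi_0=1$ and $|1-\sigma^2/(2n)|\le1$, iteration yields
$$
\Bigl|\phi_n-\Bigl(1-\frac{\sigma^2}{2n}\Bigr)^n\Bigr|\le\frac1{2n}\sum_{t=1}^ne_t+Cn^{-\delta/2}\longrightarrow0 .
$$
So the characteristic function of $n^{-1/2}\sum_{t\le n}\xi_t$ converges at every $\theta$ to $e^{-\theta^\top S\theta/2}$, which proves the claim. ∎

### A.6. Proof of Theorem 5.2

The sequence $M_t$ is predictable because $x_t$ is. It stays in $[1,3]$ by convexity, which also gives the increment bound. Here $F(x)=(x^2+1)/2$, $\xi_t=-\zeta_t$, $u_t=0$ and $\Sigma\equiv1$. Thus Assumption 5 is the only hypothesis left to check.

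*Size of the iterates.* With $\gamma_t=\eta_t/M_t\in[\eta_t/3,\eta_t]$, the recursion is $x_{t+1}=(1-\gamma_t)x_t+\gamma_t\zeta_t$. In particular $|x_t|\le1$. Put $a_t=\mathbb Ex_t^2$ and $b_t=\mathbb Ex_t^4$. Expanding the powers gives
$$
(1-\eta_t)^2a_t+\eta_t^2/9\le a_{t+1}\le(1-\eta_t/3)a_t+\eta_t^2,
$$
$$
b_{t+1}\le(1-\eta_t/3)b_t+6\eta_t^2a_t+\eta_t^4 .
$$

We use Chung's induction [4]. Suppose that $y_{t+1}\le(1-\eta_t/3)y_t+C\eta_t^{k+1}$. Since $\alpha<1$, there is a $t_0$ such that $\eta_{t+1}^k\ge(1-\eta_t/6)\eta_t^k$ for $t\ge t_0$. Induction then gives $y_t\le K\eta_t^k$ for $t\ge t_0$, with $K=\max\{6C,\,y_{t_0}\eta_{t_0}^{-k}\}$. Taking $k=1$ gives $a_t=O(\eta_t)$, which is Assumption 5. Taking $k=2$ next gives $b_t=O(\eta_t^2)$.

Also $a_t\ge\eta_t/18$ by induction, because $a_1=1$ and
$$
(1-\eta_t)^2\eta_t/18+\eta_t^2/9\ge\eta_t/18\ge\eta_{t+1}/18 .
$$
By Hölder's inequality, there is therefore a $c_0>0$ with
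$$
\mathbb E|x_t|\ge a_t^{3/2}b_t^{-1/2}\ge c_0t^{-\alpha/2}.
\tag{11}
$$

*The bias.* Put $w_t=t^{\alpha-\beta}(2-M_{t-1})$. The definition of $M_t$ gives
$$
A_t-A_{t-1}=t^{\alpha-\beta}\operatorname{sgn}x_t+w_t+\bigl(t^\alpha-(t-1)^\alpha\bigr)M_{t-1},
$$
and the last term lies in $[0,3t^{\alpha-1}]$. Take expectations in (3) and (4). The terms containing $x_{n+1}$ sum to $-A_nx_{n+1}$, and $\mathbb E|x_t|=O(t^{-\alpha/2})$. Hence
$$
n\,\mathbb E\bar x_n=n\,\mathbb ER_n=\sum_{t=1}^nt^{\alpha-\beta}\,\mathbb E|x_t|+\sum_{t=1}^n\mathbb E[w_tx_t]+O(n^{\alpha/2}).
\tag{12}
$$
By (11), the first sum is at least $c_0\sum_{t\le n}t^{-1/2}\ge c_0\sqrt n$.

The second sum is itself the mean of a remainder. Indeed, $w_t$ is predictable and $A_t(x_t-x_{t+1})=x_t-\zeta_t$, so
$$
\sum_{t=1}^n\mathbb E[w_tx_t]=\mathbb E\sum_{t=1}^nw_tA_t(x_t-x_{t+1})=n\,\mathbb E\widetilde R_n .
$$
Here $\widetilde R_n$ is defined by (2) with $M_t$ replaced by
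$$
\widetilde M_t=t^{\alpha-\beta}(2-M_{t-1})M_t .
$$
This sequence is bounded because $\alpha<\beta$. Its increments are $O(t^{\alpha-2\beta}+t^{\alpha-\beta-1})=O(t^{-1})$, with a deterministic constant. Theorem 3.2 with rate $1$ gives $n\|\widetilde R_n\|_2=O(n^{\alpha/2})$. Since $\alpha<1$, equation (12) yields $\liminf_n\mathbb E[\sqrt n\,\bar x_n]\ge c_0$.

*Limit laws.* By (3), and by (7) at the critical exponent,
$$
\sqrt n\,\bar x_n=n^{-1/2}\sum_{t\le n}\zeta_t+\sqrt n\,R_n
$$
is bounded in $L^2$, hence uniformly integrable. Every subsequential limit law therefore has mean at least $c_0$. ∎
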